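\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\flow}{\mathbf{j}}
\newcommand{\jap}[1]{\langle #1\rangle}
\newcommand{\defi}[1]{\textit{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[Finite convergence of the $k$-point bound in three dimensions]{Finite
  convergence of the $k$-point bound for sphere packing in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

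\subjclass[2010]{52C17, 90C22}


\begin{document}

\begin{abstract}
  We prove that there is a finite~$k$ for which the $k$-point bound for the
  density of sphere packings in~$\R^3$ equals~$\pi/\sqrt{18}$.  So this
  hierarchy, and with it the Lasserre hierarchy, becomes sharp in a dimension
  where the linear programming bound is not.  The proof builds on the local
  inequality of Hales and Ferguson.
\end{abstract}

\maketitle


\section{Introduction}

Bekker and Oliveira~\cite{BekkerO} proved that the $k$-point bound of de Laat,
Machado, Oliveira, and Vallentin~\cite{LaatMOV} equals the independence
number~$\alpha(G)$ of a compact topological packing graph~$G$ as soon
as~$k \geq \alpha(G) + 2$.  Cohn, de Laat, and Salmon~\cite{CohnLS} derived from
the $k$-point bound a bound for the density of sphere packings in~$\R^n$, by
fixing~$k$ and letting a container grow.  In this limit~$\alpha(G)$ tends to
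infinity, and the theorem of Bekker and Oliveira no longer makes any fixed level
sharp.  The general convergence results for sphere packing~\cite{Bekker, CohnS}
are all asymptotic in the level.

A finite level was known to be sharp only in dimensions~$1$, $8$,
and~$24$~\cite{CohnE, Viazovska, CohnKMRV} and, by a recent
preprint~\cite{OpenAI}, in dimension~$2$.  In each case the linear programming
bound of Cohn and Elkies, which is the level~$k = 2$, suffices.  In
dimension~$3$ it does not~\cite{Li}.  There the bounds computed for~$k = 2$
and~$k = 3$ are about~$0.7797$ and~$0.7703$, whereas the optimal density
is~$\pi/\sqrt{18} \approx 0.7405$; Cohn, de Laat, and Salmon~\cite{CohnLS} leave
open whether their three-point bound is ever sharp when the two-point bound is
not.  Here we answer the corresponding question for the hierarchy as a whole:
for some finite~$k$, the $k$-point bound for~$\R^3$ is exactly~$\pi/\sqrt{18}$
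(Theorem~\ref{thm:main}).

The proof of the Kepler conjecture by Hales and Ferguson~\cite{Hales} rests on a
local inequality (see Lagarias~\cite{Lagarias}), but the $k$-point bound does
not imply local inequalities.  For two nonadjacent vertices~$x$ and~$y$, the
values~$\nu_x = \nu_y = 3/4$ and~$\nu_{xy} = 3/8$ are feasible at every level,
and they give ``probability''~$-1/8$ to the event that neither vertex is chosen.
What the bound does imply are \emph{linear} inequalities of bounded support.  We
therefore prove a sharp linear form of the Kepler inequality
(Theorem~\ref{thm:linear}): there is a positive weight whose sum over a packing
is at most~$1$, with equality for every close packing in every position.  This
weight has unbounded support.  Most of the work goes into showing that its tail
can be cut off at a cost smaller than what is gained from the semidefinite
constraints.

Lemma~\ref{lem:finite} is a weighted form of the theorem of Bekker and Oliveira,
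proved by conditioning in the manner of Lovász and Schrijver~\cite{LovaszS}, and
Lemma~\ref{lem:moments} is a multivariate relative of the log-convexity of
moments used in~\cite{BekkerO}.  Viewing feasible solutions as expectations
follows Barak et al.~\cite{BarakEtAl}, and rigidity estimates for tetrahedra and
octahedra are familiar from crystallization theorems such as that of Flatley and
Theil~\cite{FlatleyT}.  Since we use the theorem of Hales and Ferguson, we do
not get a new proof of the Kepler conjecture.  We do not compute~$k$, and the
case~$k = 3$ remains open.


\section{Preliminaries}

\subsection{Packings}

A \defi{packing} is a set~$X \subseteq \R^3$ whose points are at distance at
least~$2$ from each other; it is \defi{saturated} if it is maximal.  We
write~$B(y, r)$ for an open ball, $B(r) = B(0, r)$,
and~$\jap{y} = (1 + |y|^2)^{1/2}$.  For a function~$f$ we
set~$f(X) = \sum_{x \in X} f(x)$ and~$(f * X)(y) = \sum_{x \in X} f(y - x)$.
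Two sets are \defi{$\epsilon$-close} on~$U$ if each point of either set that
lies in~$U$ is within distance~$\epsilon$ of the other set.  The letters~$C$
and~$c$ denote positive constants that may change from line to line.  They may
depend on parameters already fixed, but never on the packing, nor on the torus,
the state, or the level introduced in~\S\ref{sec:bound}.  All choices that
depend on a packing are made in a Borel way.

As the kissing number is~$12$~\cite{SchutteW}, there is~$\tau \in (0, 1/20)$
such that each point of a packing has at most twelve other points within
distance~$2 + \tau$; these are its \defi{neighbors}.
Let~$\omega(x, y) = (1 - (|x - y| - 2)/\tau)_+$ if~$|x - y| \geq 2$
and~$\omega(x, y) = 0$ otherwise.  We measure defects by
\[
  \kappa_x(X) = 12 - \sum_{y \in X} \omega(x, y)
  \qquad\text{and}\qquad
  \kappa(X, U) = \sum_{x \in X \cap U} \kappa_x(X),
\]
often omitting~$X$.  If~$x \in X$, then~$\kappa_x \geq 0$, with equality if and
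only if twelve points are at distance~$2$ from~$x$.  Moreover,
\begin{equation}%
  \label{eq:closed}
  \text{if $x \in S \subseteq X$ and $\kappa_x(S) < 1$, then all neighbors
    of~$x$ in~$X$ lie in~$S$.}
\end{equation}

\subsection{Barlow packings}%
\label{sec:barlow}

A \defi{Barlow packing} is a stack of hexagonal layers of minimal distance~$2$,
each resting in the holes of the previous one.  We recall some elementary facts.
Such a packing has one point per volume~$\sqrt{32}$ and covering
radius~$\sqrt{2}$.  Its Delaunay cells are regular tetrahedra and octahedra,
respectively eight and six at each point.  Once one layer is fixed, every other
layer has three possible positions in its plane; the Barlow packings that use
the same planes and the same three positions form a \defi{family}.

A point of a Barlow packing is either \defi{cubic} or \defi{hexagonal}.  The
neighbors of a cubic point contain four planar hexagons, at mutual
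angles~$\arccos(1/3)$, and those of a hexagonal point contain just one.  All
points of a layer have the same type.  The fcc packings are those without
hexagonal points; each belongs to four families, and every other Barlow packing
belongs to one.  A Barlow packing without hexagonal points in~$B(y, 10)$ agrees
on~$B(y, 7)$ with an fcc packing.

\begin{lemma}%
  \label{lem:local}
  For every~$r \geq 2$ there are~$r' \geq r$ and~$C$ such that every packing
  that meets~$B(y, r)$ is $C\kappa(B(y, r'))$-close on~$B(y, r)$ to a Barlow
  packing.
\end{lemma}

\begin{proof}
A nonempty packing in which every point has twelve others at distance~$2$ is a
Barlow packing, by a theorem of Hales~\cite{HalesContact} (see also Böröczky and
Szabó~\cite{BoroczkyS}).  By compactness, if~$r'$ is large
and~$\epsilon = \kappa(B(y, r'))$ is small, then the packing is as close as we
wish to a Barlow packing on~$B(y, r + 10)$.  The corresponding tetrahedra and
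octahedra have edges of length~$2 + O(\epsilon)$.  The regular tetrahedron and
octahedron are infinitesimally rigid, so each cell is within~$O(\epsilon)$ of a
regular one, and gluing a bounded number of cells along their faces gives the
result.  If~$\epsilon$ is not small, then the statement is trivial.
\end{proof}

\subsection{Clique inequalities}

Identify~$\R^3$ with the hyperplane of~$\R^4$ on which the coordinates sum to
zero and let~$\Lambda$ be its intersection with~$\sqrt{2}\,\Z^4$; this is an fcc
packing.  Let~$\Bcal$ be the union of the four families that contain~$\Lambda$.
Every Barlow packing lies in~$g\Bcal$ for some isometry~$g$.  The members
of~$\Bcal$ are subsets of the set~$\Lambda' \subseteq \Lambda/3$ formed
by~$\Lambda$ and the \defi{centroids} of its equilateral triangles of side~$2$.
Any distance in~$\Lambda'$ that is less than~$2$ is at
most~$\sqrt{32}/3 < 2 - 2\tau$.

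Given an ordering~$\prec$ of~$\{1, 2, 3, 4\}$, let~$Z_\prec$ consist of the
origin and the eight points
\[
  \tfrac{\sqrt{2}}{3} (2e_i - e_j - e_l)
  \quad\text{and}\quad
  \tfrac{\sqrt{2}}{3} (e_i + e_j - 2e_l)
  \qquad\text{for~$i \prec j \prec l$.}
\]
The inner products between the eight integer vectors are at least~$-2$,
so~$Z_\prec$ has diameter less than~$2$.  We call the~$24$
sets~$\lambda + Z_\prec$ the \defi{cliques at}~$\lambda \in \Lambda$.  A clique
meets the positions available to one of the four families in three points of one
plane, one in each position.  Hence every member of~$\Bcal$ has exactly one
point in every clique.

For an isometry~$g$ and~$z \in \Z^3$ let
\[
  \pi_{g,z}(X) = \sum_{\substack{\lambda \in \Lambda\\|g\lambda - z| < 2}}
  \sum_\prec \biggl(1 - \sum_{x \in X} \bigl(1 - \tau^{-1} \dist(x, g(\lambda +
  Z_\prec))\bigr)_+\biggr),
\]
and let~$\pi_g(y, r)$ be the sum of~$\pi_{g,z}$ over~$z \in \Z^3 \cap B(y, r)$.
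At most one point of a packing is within distance~$\tau$ of a clique, so each
expression in large parentheses lies in~$[0, 1]$.  If~$X$ is $\epsilon$-close
on~$B(z, 4)$ to a member of~$g\Bcal$, then~$\pi_{g,z} \leq C\epsilon$.  Here is
a converse.

\begin{lemma}%
  \label{lem:cliques}
  There is~$C_0$ such that, if~$r \geq 1$ and~$\pi = \pi_g(y, C_0 r) < 1$,
  then~$X$ is $\tau\pi$-close on~$B(y, r)$ to a member of~$g\Bcal$.
\end{lemma}

\begin{proof}
Assume that~$g$ is the identity.  The points of~$\Lambda'$ at distance less
than~$\tau$ from~$X$ form a packing~$S$, which has exactly one point in each
clique at each~$\lambda \in B(y, C_0 r - 1)$.  This point is within
distance~$\tau\pi$ of~$X$.

Let~$d = \sqrt{2}(e_1 - e_2)$.  The edge from~$\lambda$ to~$\lambda + d$ lies in
four triangles, with centroids~$a$, $a'$ in one plane and~$b$, $b'$ in another,
and these centroids are at distance less than~$2$ from each other.  Consider an
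ordering in which~$1$ immediately precedes~$2$.  Its clique at~$\lambda$
contains one of~$a$, $a'$ and one of~$b$, $b'$, according to whether~$3$ and~$4$
come before or after the pair, and all four combinations occur.  Exchanging~$1$
and~$2$ translates these two points by~$-d$ and fixes the other seven.  So
if~$a \in S$, then~$S$ meets both~$\{a - d, b - d\}$ and~$\{a - d, b' - d\}$,
whence~$a - d \in S$.  The same argument applies to every directed edge of every
triangle.  Thus, if~$C_0$ is large, then with any centroid in~$B(y, 10r)$ the
set~$S$ contains all points in~$B(y, 30r)$ of the layer through this centroid.

Two such layers are parallel, since otherwise their planes would share an edge
of~$\Lambda$ in~$B(y, 25r)$, and~$S$ would contain two of the four centroids
around this edge.  So the centroids of~$S$ in~$B(y, 10r)$ all belong to one
family.  In a plane of this family without such centroids,
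every~$\lambda \in B(y, 8r)$ lies in~$S$, being the only available point of its
cliques.  Therefore each plane of the family carries a complete layer of~$S$
within~$B(y, 8r)$.  Since~$S$ is a packing, the layers that meet~$B(y, 4r)$ are
part of some~$Y \in \Bcal$.  Every point of~$Y \cap B(y, 4r)$ is within
distance~$\tau\pi$ of a point of~$X$, and as~$\sqrt{2} + \tau < 2$ there is no
room for other points of~$X$ in~$B(y, r)$.
\end{proof}

For the $i$th family in~$\Bcal$ let~$P_i$ be the right prism, centered at the
origin, whose base is the Voronoi hexagon of a layer and whose height is the
distance between layers.  Its translates by any member of the family tile space.
The function
\[
  u = 32^{-3/2}\, 1_{P_1} * 1_{P_2} * 1_{P_3} * 1_{P_4}
\]
is even, Lipschitz, and supported in~$B(6)$; it has integral~$\sqrt{32}$,
and~$u * Y = 1$ for all~$Y \in \Bcal$.  Let~$u_g$ be the image of~$u$ under the
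linear part of~$g$ and set~$\ell_{g,y}(X) = 1 - (u_g * X)(y)$.  This function is
bounded and vanishes on~$g\Bcal$, so Lemma~\ref{lem:cliques} gives
\begin{equation}%
  \label{eq:ell-pi}
  |\ell_{g,y}| \leq C \pi_g(y, C).
\end{equation}

\subsection{The inequality of Hales and Ferguson}

We use the solution of the Kepler conjecture in the following
form~\cite[Theorems~1.6 and~1.7 and~\S5]{Hales}.

\begin{theorem}%
  \label{thm:hales}
  Let~$X$ be a saturated packing with Voronoi cells~$V_x$.  There is a
  collection of tetrahedra~$T$ with vertices in~$X$, each having five edges of
  length at most~$2.51$ and a sixth of length at most~$\sqrt{8}$, and there are
  uniformly bounded numbers~$A(T, x)$ whose sum over the vertices~$x$ of~$T$ is
  zero, such that
  \[
    \varphi_x = \vol V_x + \sum_{T \ni x} A(T, x) - \sqrt{32}
  \]
  and the numbers~$A(T, x)$ have the following properties:
  \begin{enumerate}
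  \item[(i)] $\varphi_x \geq 0$;

  \item[(ii)] for every~$\epsilon > 0$ there is~$c > 0$ such
    that~$\kappa_x \geq \epsilon$ implies~$\varphi_x \geq c$;

  \item[(iii)] $|A(T, x)| \leq C\epsilon$ if the edge lengths of~$T$ are
    within~$\epsilon$ of~$(2, 2, 2, 2, 2, 2)$ or
    of~$(2, 2, 2, 2, 2, \sqrt{8})$.
  \end{enumerate}
\end{theorem}

In the terminology of~\cite{Hales}, the tetrahedra form the $Q$-system
and~$\varphi_x$ is a positive multiple of~$8\,\mathrm{pt}$ minus the score
at~$x$, so~(i) is Theorem~1.6.  The score is continuous on the compact space of
decomposition stars, and by Theorem~1.7 its maximizers have twelve contacts;
this gives~(ii).  Item~(iii) is read off from the scoring rules.  They
express~$A(T, x)$ by one of finitely many linear combinations of the compression
of~$T$, the analytic Voronoi functions at its vertices, and the difference
between the truncated Voronoi functions at the two ends of its long edge, all of
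which are Lipschitz near the two shapes.  For the regular
tetrahedron~$A(T, x) = 0$ by symmetry.  The second shape is a quarter of a
regular octahedron.  There the difference vanishes by symmetry, and the other
terms vanish because they are normalized to be zero on each of the~$48$
orthoschemes of the octahedron.


\section{The \texorpdfstring{$k$}{k}-point bound}%
\label{sec:bound}

Let~$V$ be a cube~$[0, r]^3$ or a torus~$\R^3/r\Z^3$ with~$r \geq 10$.  Joining
distinct points at distance less than~$2$ makes~$V$ a compact topological
packing graph.  Let~$\Ical_k$ and~$\Ical_{=k}$ be the spaces of independent sets
of size at most~$k$ and exactly~$k$.  For a continuous function~$K$
on~$\Ical_1^2 \times \Ical_{k-2}$ and~$I \in \Ical_k$, let~$(B_k K)(I)$ be the
sum of~$K(S, T, Q)$ over all triples with~$S \cup T \cup Q = I$.  Following
Bekker and Oliveira~\cite{BekkerO}, we let~$\Delta_k(V)$ be the supremum
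of~$\nu(\Ical_{=1})$ over the finite measures~$\nu \geq 0$ on~$\Ical_k$ such
that~$\nu(\{\emptyset\}) = 1$ and~$\int B_k K\, d\nu \geq 0$
whenever~$K(\cdot, \cdot, Q)$ is positive semidefinite for all~$Q$.  The
\defi{$k$-point bound} for the sphere-packing density is
\[
  \Delta_k(\R^3) = \limsup_{r \to \infty} \frac{4\pi}{3} \cdot
  \frac{\Delta_k([0, r]^3)}{r^3}.
\]

\begin{theorem}%
  \label{thm:main}
  There is an integer~$k$ such that~$\Delta_k(\R^3/r\Z^3) \leq r^3/\sqrt{32}$
  for every~$r \geq 10$.  Consequently,~$\Delta_k(\R^3) = \pi/\sqrt{18}$.
\end{theorem}

The second statement follows from the first because~$[0, r - 2]^3$ is an induced
subgraph of the torus and~$\Delta_k$ is at least the independence number.  Since
the $k$-point bound is a relaxation of a step of the Lasserre
hierarchy~\cite{LaatMOV, LaatV}, the Euclidean Lasserre hierarchy of Cohn and
Salmon~\cite{CohnS} is also sharp in~$\R^3$ at a finite step.
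Appendix~\ref{sec:variant} shows that the theorem holds as well for the
formulation of the $k$-point bound used in~\cite{CohnLS}.

\subsection{States}

Fix a torus and identify its independent sets with periodic packings.  A
\defi{polynomial} of degree at most~$j$ is a
function~$F(X) = \sum_{S \subseteq X} f(S)$, where~$S$ ranges over~$\Ical_j$
and~$f$ is bounded and Borel.  The coefficients~$f(S)$ are determined by~$F$,
and we write~$F \succeq 0$ if they are nonnegative; this property is preserved
by products.  Polynomials of degree at most~$1$ are \defi{affine}.
If~$U \subseteq \R^3$ contains at most~$\alpha$ points of any packing, then by
Möbius inversion every bounded Borel function~$G$ of~$X \cap U$ is a polynomial
of degree at most~$\alpha$ with coefficients bounded by~$2^\alpha \sup |G|$.

A \defi{state} of level~$k$ is a functional~$\E F = \int f\, d\nu$ on
polynomials of degree at most~$k$, where~$\nu \geq 0$ is a finite measure, such
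that
\begin{equation}%
  \label{eq:state}
  \E\biggl[\sum_{x \in X^j} \gamma(x) \ell_x(X)^2\biggr] \geq 0
\end{equation}
for all~$j \leq k - 2$, all~$\gamma \geq 0$, and all families of affine
functions~$\ell_x$.  Here~$x$ is a tuple of points of the torus and the data are
bounded and Borel.  A feasible solution of the $k$-point bound is a state: for
continuous data~\eqref{eq:state} is one of its constraints, and Borel data are
limits almost everywhere of uniformly bounded continuous data.  If~$\E$ is a
state and~$F \succeq 0$ has degree~$j$, then~$\E_F G = \E[FG]$ is a state of
level~$k - j$.

From now on the level of a state is tacitly assumed to be large enough for the
argument at hand.  The level required will never depend on the torus.

\begin{lemma}%
  \label{lem:finite}
  Suppose that each affine function~$\ell_x$ is nonnegative on the packings
  containing the tuple~$x$ and depends only on~$X \cap U_x$, where~$U_x$
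  contains at most~$\alpha$ points of any packing.  If~$\gamma \geq 0$ and~$\E$
  has level at least~$j + \alpha + 2$, then
  \[
    \E\biggl[\sum_{x \in X^j} \gamma(x) \ell_x(X)\biggr] \geq 0.
  \]
\end{lemma}

\begin{proof}
Let~$Q$ be the set of entries of~$x$.  For~$X \supseteq Q$ we can
write~$\ell_x(X) = a - f(X)$, where~$a = \ell_x(Q) \geq 0$ and~$f$ is a function
on the torus supported on the points outside~$Q$ that can be added to~$Q$.
Deleting from~$X$ the points where~$f < 0$ shows that~$a - f_+(X) \geq 0$, so we
may assume~$f \geq 0$, and then~$f \leq a$.  The terms with~$a = 0$ vanish, and
for the others
\[
  \ell_x(X) = \frac{\ell_x(X)^2}{a} + \sum_{y \in X} \frac{f(y)}{a}\, \ell_x(X).
\]
The squares have nonnegative expectation by~\eqref{eq:state}.  What remains is a
sum of the original form over tuples~$(x, y)$ that contain one more point
of~$U_x$.  After~$\alpha$ repetitions we have~$f = 0$.
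\end{proof}

Let~$n_z = |X \cap B(z, 1)|$ and~$K_z = \kappa(B(z, 1))$ for~$z \in \R^3$.  By
the lemma,~$\E[F K_z] \geq 0$ if~$F \succeq 0$.  We measure the defects of a
state by
\[
  \sigma_m(\E) = \sup\{\, \E[n_{z_1} \cdots n_{z_j} K_z] : 0 \leq j \leq m
  \text{ and } z, z_1, \ldots, z_j \in \R^3\,\}.
\]
Note that~$\sigma_m(\E_F)$ is monotone and subadditive in~$F \succeq 0$.

\subsection{Local functions}

On a bounded number of balls a state behaves like a positive measure, up to an
error that is linear in its defects.

\begin{lemma}%
  \label{lem:positive}
  For all~$l$ and~$\rho \geq 2$ there are~$m$ and~$C$ with the following
  property.  If~$\E$ is a state, $U$ is a union of~$l$ balls of radius~$\rho$,
  and~$G$ is a Borel function of~$X \cap U$, then:
  \begin{enumerate}
  \item[(i)] if~$|G| \leq \kappa(U)$, then~$|\E G| \leq C \sigma_m(\E)$;

  \item[(ii)] if~$0 \leq G \leq 1$ and~$G(\emptyset) = 0$,
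    then~$\E G \geq -C (\diam U) \sigma_m(\E)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
Let~$U'$ be the $3$-neighborhood of~$U$ and let~$\alpha$ bound the size of a
packing in~$U'$.  For~(i) it suffices to write
\begin{equation}%
  \label{eq:division}
  G(X) = \sum_{S \subseteq X \cap U'}\ \sum_{x \in S \cap U} \beta(S, x)
  \kappa_x(X) \qquad\text{with~$|\beta| \leq C$.}
\end{equation}
Indeed, by Lemma~\ref{lem:finite} the expectation of the right side is monotone
in~$\beta$, so its absolute value is at
most~$C\E[(1 + |X \cap U'|)^\alpha \kappa(U)] \leq C\sigma_\alpha(\E)$.

Call~$S$ \defi{closed} if~$\kappa_x(S) < 1$ for all~$x \in S \cap U$.  If~$S$ is
not closed, then pick~$x \in S \cap U$ with~$\kappa_x(S) \geq 1$ and multiply
the term of~$G$ indexed by~$S$ by
\[
  1 = \frac{\kappa_x(X)}{\kappa_x(S)} + \sum_{y \in X \setminus S}
  \frac{\omega(x, y)}{\kappa_x(S)} \qquad (X \supseteq S).
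\]
This replaces it by a term as in~\eqref{eq:division} and by terms indexed by
larger subsets of~$U'$.  After at most~$\alpha$ rounds,~$G$ is the sum of an
expression as in~\eqref{eq:division} and a polynomial~$\tilde G$ whose
coefficients~$\tilde g(S)$ vanish unless~$S$ is closed.  We
have~$|\tilde G| \leq C\kappa(U)$.  If~$S$ is closed and~$X \supseteq S$,
then~\eqref{eq:closed} gives
\[
  \kappa(S, U) = \sum_{x \in S \cap U} \kappa_x(X) \leq \kappa(X, U).
\]
The inequality and induction on~$|S|$ show
that~$|\tilde g(S)| \leq C\kappa(S, U)$, and then the equality shows
that~$\tilde G$ also has the form~\eqref{eq:division}.

For~(ii), let~$z_1$, \dots,~$z_l$ be the centers of the balls and let~$e_z$ be
the indicator that~$X$ meets~$B(z, \rho)$.  By Lemma~\ref{lem:local} there
are~$\rho'$ and~$\epsilon \in (0, 1)$ such that, if a packing meets~$B(z, \rho)$
and has~$\kappa(B(z, \rho')) \leq \epsilon$, then every point
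of~$B(z, \rho + 1)$ is within distance~$1.9$ of it.  Let~$U^+$ be the union of
the balls~$B(z_i, \rho')$.  Denote by~$X^\circ$ the smallest subset of~$X$ that
contains~$X \cap U$ and, with each of its points in~$U^+$, the neighbors of this
point in~$X$.  Let~$\Scal$ be the collection of packings~$S = S^\circ$ that meet
all~$l$ balls and satisfy~$\kappa(S, U^+) \leq \epsilon$.

If~$S \in \Scal$ and~$S \subseteq X$, then~$X \cap U = S \cap U$, and
so~$S = X^\circ$ by~\eqref{eq:closed}.  Conversely, $X^\circ \in \Scal$ if~$X$
meets all the balls and~$\kappa(X, U^+) \leq \epsilon$.  Hence the
polynomial~$G_1 \succeq 0$ with coefficients~$G(S) 1_\Scal(S)$ satisfies
\[
  |G e_{z_1} \cdots e_{z_l} - G_1| \leq \kappa(U^+)/\epsilon,
\]
and~(i), applied to larger balls,
gives~$\E[G e_{z_1} \cdots e_{z_l}] \geq -C\sigma_m(\E)$.

Since~$G(\emptyset) = 0$, the rest of~$G$
is~$\sum_{i,j} G_{ij} (e_{z_i} - e_{z_j})$, where~$G_{ij}$ equals~$G$ if the
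$i$th ball is the first that~$X$ meets and the $j$th is the first that it
misses, and is zero otherwise.  Write~$e_{z_i} - e_{z_j}$ as a sum of at
most~$\diam U$ differences~$e_z - e_{z'}$ with~$|z - z'| \leq 1$.
As~$|e_z - e_{z'}| \leq \kappa(B(z, \rho' + 1))/\epsilon$, we can apply~(i)
with~$l + 1$ balls to each function~$G_{ij}(e_z - e_{z'})$.
\end{proof}

\subsection{Long-range order}

Let~$r_1$ be the radius that Lemma~\ref{lem:local} gives for~$r = 40$.  The
\defi{window} at~$y \in \Z^3$ is the ball~$B(y, r_1 + 3)$.  Let~$\chi_y$ be the
indicator that~$X$ meets~$B(y, 2)$.  We choose a Barlow packing~$Y_y$ and an
isometry~$g_y$, depending only on the points of~$X$ in this window, as follows.
If~$\chi_y = 1$, then~$Y_y$ is $C\kappa(B(y, r_1))$-close to~$X$ on~$B(y, 40)$.
In all cases~$Y_y \in g_y\Bcal$, and~$g_y\Lambda$ contains the two layers
of~$Y_y$ nearest to~$y$.  The next lemma says that~$g_y$ remains a good frame
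far from~$y$.

\begin{lemma}%
  \label{lem:order}
  There are~$N \geq 1$ and~$m$ such that for all~$y$, $z \in \Z^3$:
  \begin{enumerate}
  \item[(i)] every packing satisfies
    $\chi_y \pi_{g_y, z} \leq C\jap{y - z}^2 \kappa(B(y, C\jap{y - z}))$;

  \item[(ii)] every state satisfies
    $\E[\chi_y \pi_{g_y, z}] \leq C\jap{y - z}^N \sigma_m(\E)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
We take the base window at the origin and write~$g = g_0$,
$\sigma = \sigma_m(\E)$, and~$R = |z| + 20$.  All windows below have their
centers in~$B(C_1 R)$, for a large constant~$C_1$.  An \defi{event} is a Borel
condition on the points in at most five windows; the condition~$\chi_0 = 1$ is
part of every event.  Write~$P(A) = \E 1_A$.  By
Lemma~\ref{lem:positive}(ii),~$P$ is nonnegative, monotone, and subadditive up
to errors of size~$CR\sigma$.  Fix~$0 < \epsilon \leq cR^{-2}$ and let
\[
  \beta(\epsilon) = \sigma + \sum_{y \in \Z^3 \cap B(C_1 R)}
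  \bigl|P\bigl(\kappa(B(y, r_1)) > \epsilon\bigr)\bigr|.
\]
Both parts of Lemma~\ref{lem:positive} together
give~$\int_0^1 \beta(\epsilon)\, d\epsilon \leq CR^4\sigma$.

Call an event~$A$ \defi{rare} if~$P(A) \leq CR^C \beta(\epsilon)$.  An event
covered by a bounded number of rare events is rare, and so is a disjoint union
of~$CR^C$ rare events.  We will also \defi{walk}: if~$n \leq CR$ and the
events~$A \setminus A_0$ and~$(A \cap A_t) \setminus A_{t+1}$ for~$t < n$ are
rare, then so is~$A \setminus A_n$.  This follows by adding the inequalities
\[
  P(A \setminus A_{t+1}) \leq P(A \setminus A_t) + P((A \cap A_t) \setminus
  A_{t+1}) + CR\sigma,
\]
each of which involves a bounded number of windows.

Call~$y$ \defi{good} if~$\chi_y = 1$ and~$\kappa(B(y, r_1)) \leq \epsilon$.
If~$y$ is good, then~$\chi_{y'} = 1$ for the adjacent points~$y' \in \Z^3$.
Walking from~$0$ to~$y$, we see that it is rare for~$y$ not to be good.

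Suppose that~$y$ and~$y'$ are good and~$|y - y'| \leq 12$.  The distances that
occur in Barlow packings form a discrete set, so corresponding distances
in~$Y_y$ and~$Y_{y'}$ near~$y$ are equal.  Hence~$Y_{y'}$ agrees on~$B(y, 20)$
with the image of~$Y_y$ under an isometry that moves the points of~$B(C_1 R)$ by
at most~$\delta = CR\epsilon$.  Along a walk these errors add up to at
most~$CR\delta$, which is small by the choice of~$\epsilon$.

Say that~$y$ is \defi{faulted} if~$Y_y$ has a hexagonal point in~$B(y, 10)$.
Say that~$y$ \defi{fits} a set~$\Ycal$ of Barlow packings with error~$t$
if~$Y_y$ agrees on~$B(y, 5)$ with a member of~$h\Ycal$, where~$h$ is an isometry
that moves the points of~$B(C_1 R)$ by at most~$t\delta$.  We show that three
events are rare; in the first two,~$y$, $y' \in \Z^3 \cap [-R, R]^3$ are
arbitrary.

\textit{First: $y$ and~$y'$ are faulted, and the layers of~$Y_y$ and~$Y_{y'}$
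  make an angle of at least~$1$.}  The planes of the two layers of hexagonal
points then meet in~$B(C_1 R/2)$.  Split the event into~$CR^3$ cases by choosing
points~$y_0$, $y_0'$, $y_* \in \Z^3$ within distance~$1$ of the two hexagonal
points and of the line of intersection.  Walk from~$y_0$ to~$y_*$ through
points~$y_t$ within distance~$3$ of the first plane, letting~$A_t$ be the event
that~$Y_{y_t}$ has a layer of hexagonal points whose plane is
$(t + 1)\delta$-close to the first plane on~$B(C_1 R)$.  Such a layer has a
point within distance~$6$ of~$y_t$, so~$A_t$ implies~$A_{t+1}$ if~$y_t$
and~$y_{t+1}$ are good.  Do the same for the second plane.  Outside a rare
event,~$Y_{y_*}$ then has two nonparallel layers of hexagonal points, which is
impossible.

\textit{Second: $y$ is faulted, and~$y'$ does not fit the family~$\Fcal$
  of~$Y_y$ with error~$6R$.}  Walk from~$y$ to~$y'$ along a shortest grid path,
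letting~$A_t$ be the event that~$y_t$ fits~$\Fcal$ with error~$t$.  Suppose
that~$A_t$ holds, with isometry~$h$.  If the layers of~$Y_{y_t}$ are parallel to
those of~$h\Fcal$, then~$Y_{y_t} \in h\Fcal$.  If~$y_t$ is not faulted,
then~$Y_{y_t}$ agrees on~$B(y_t, 7)$ with an fcc packing, and this packing lies
in~$h\Fcal$.  In both cases~$A_{t+1}$ holds if~$y_t$ and~$y_{t+1}$ are good.  In
the remaining case~$y_t$ is faulted and its layers make an
angle~$\arccos(1/3) > 1.2$ with those of~$h\Fcal$, which is rare by the first
step.

\textit{Third: $z$ does not fit~$g\Bcal$ with error~$9R$.}  Call this event~$A$.
Walk from~$0$ to~$z$, letting~$A_t$ be the event that~$y_t$ fits~$\{g\Lambda\}$
with error~$t$.  If~$A_0$ fails, then~$0$ is faulted, so~$A \setminus A_0$ is
rare by the second step.  Suppose that~$A_t$ holds with isometry~$h$,
that~$A_{t+1}$ fails, and that~$y_t$ and~$y_{t+1}$ are good.  Then~$y_t$ is
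faulted.  Since~$Y_{y_t}$ agrees with~$hg\Lambda$ on~$B(y_t, 5)$, its family is
contained in~$hg\Bcal$.  So~$(A \cap A_t) \setminus A_{t+1}$ is rare, again by
the second step.  The last event of the walk is disjoint from~$A$, hence~$A$ is
rare.

If~$z$ is good and fits~$g\Bcal$ with error~$9R$,
then~$\pi_{g,z} \leq CR^2\epsilon$.  As~$\pi_{g,z}$ is bounded, for large~$C$
this inequality holds trivially when~$\epsilon > cR^{-2}$.
Thus~$P(\pi_{g,z} > CR^2\epsilon) \leq CR^C\beta(\epsilon)$ for
all~$\epsilon \in (0, 1)$, and integrating gives~(ii).  For a single packing
and~$\epsilon > \kappa(B(CR))$, all windows are good and none of the rare events
occurs, which gives~(i).
\end{proof}

Let~$h$ be a function of the points in the window at~$y$ such
that~$|h| \leq \chi_y$, and let~$y' \in \R^3$.  By~\eqref{eq:ell-pi}, the two
functions~$C\chi_y \pi_{g_y}(y', C) \pm h\ell_{g_y, y'}$ are nonnegative.  So,
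after increasing~$m$, Lemmas~\ref{lem:positive} and~\ref{lem:order} give
\begin{equation}%
  \label{eq:far}
  |\E[h \ell_{g_y, y'}]| \leq C\jap{y - y'}^N \sigma_m(\E).
\end{equation}
We fix~$N$ and~$m$ for the rest of the paper and write~$\sigma = \sigma_m$.


\section{A linear form of the Kepler inequality}

Let~$b$ be a radial Schwartz function with integral~$\sqrt{32}$ whose Fourier
transform is supported in a closed ball on which~$\hat u$ has no zeros.
Then~$b = u_g * b_g$, where~$b_g$ is a rotation of a fixed even Schwartz
function with integral~$1$.  Let~$M = N + 8$, let~$p$ be the multiple
of~$\jap{y/L}^{-M}$ with integral~$1$, and set
\[
  w = p * b, \qquad q_g = p * b_g, \qquad\text{and}\qquad D(X) = 1 - w(X).
\]
Uniformly in~$L \geq 1$ we have~$|\nabla p| \leq Cp/L$
and~$p(y) \leq Cp(x)\jap{x - y}^M$.  It follows
that~$w = (\sqrt{32} + O(1/L))p$, that~$|\nabla w| \leq Cp/L$, and
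that~$|q_g| \leq Cp$.  Since~$w = u_g * q_g$, for every isometry~$g$ we have
\begin{equation}%
  \label{eq:decomposition}
  D = \int_{\R^3} q_g(y) \ell_{g,y}\, dy.
\end{equation}
In particular,~$D$ vanishes on all Barlow packings.

\begin{theorem}%
  \label{thm:linear}
  If~$L$ is large enough, then~$w > 0$ and every packing~$X$ satisfies
  \[
    D(X) \geq c \sum_{x \in X} w(x) \kappa_x(X).
  \]
\end{theorem}

\begin{proof}
Denote the sum by~$\Sigma$; in this proof the constants do not depend on~$L$.
Adding a set~$X'$ of points to~$X$ decreases~$D$ by~$w(X')$ and
decreases~$\Sigma$ by at most~$Cw(X')$, so we may assume that~$X$ is saturated.
Define a vector-valued measure by
\[
  \flow = \sum_{x \in X} \int_{V_x} \int_0^1 (y - x)\, \delta_{x + t(y - x)}\,
  dt\, dy,
\]
so that $\int \nabla f \cdot d\flow = \sum_x \int_{V_x} (f(y) - f(x))\, dy$.
Then
\begin{equation}%
  \label{eq:split}
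  \sqrt{32}\, D(X) = \sum_{x \in X} w(x) (\vol V_x - \sqrt{32}) + \int \nabla p
  \cdot (b * \flow).
\end{equation}

We first show that the integral is~$O(\Sigma/L)$.  Suppose for a moment that~$X$
belongs to the $i$th family in~$\Bcal$, with horizontal layers.  The
field~$1_{P_i} * \flow$ depends only on the height, and it is vertical
because~$X$ has a vertical axis of threefold symmetry.  Its divergence
is~$\sqrt{32}(1_{P_i} * X - 1) = 0$, so it is constant.  The constant is zero,
as each cell~$V_x$ has its centroid at~$x$.  Hence~$u_g * \flow = 0$
for~$X \in g\Bcal$.

Moving the points of a Barlow packing by~$\epsilon$ changes each Voronoi cell by
a set of volume~$O(\epsilon)$.  So Lemma~\ref{lem:cliques}
gives~$|(u_g * \flow)(y)| \leq C\pi_g(y, C)$ for every saturated~$X$.
Given~$z \in \R^3$, take for~$g$ the frame~$g_{z'}$ at a nearest
point~$z' \in \Z^3$.  By Lemma~\ref{lem:order}(i) and the decay of~$b_g$,
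\[
  \begin{split}
    |(b * \flow)(z)|
    &\leq C\int |b_g(z - y)| \jap{z - y}^2 \kappa(B(z, C\jap{z - y}))\, dy\\
    &\leq C\sum_{x \in X} \jap{z - x}^{-M-4} \kappa_x.
  \end{split}
\]
Multiplying by~$|\nabla p(z)| \leq Cp(x)\jap{z - x}^M/L$ and integrating proves
the claim.

Next, consider the sum in~\eqref{eq:split}.  By Lemma~\ref{lem:local} and
Theorem~\ref{thm:hales}(iii) we have $|A(T, x)| \leq C\kappa(B(x, C))$.  These
numbers sum to zero over the vertices of~$T$, on which~$w$ varies by a
factor~$1 + O(1/L)$.  Therefore
\begin{equation}%
  \label{eq:score}
  \sqrt{32}\, D(X) = \Phi + O(\Sigma/L), \qquad\text{where }
  \Phi = \sum_{x \in X} w(x) \varphi_x.
\end{equation}

It remains to bound~$\Sigma$ in terms of~$\Phi$.  Fix a small~$\epsilon > 0$ and
call~$x \in X$ \defi{inner} if~$\kappa(B(x, r_1)) < \epsilon$.  By
Theorem~\ref{thm:hales}(i) and~(ii), the point set~$X_0$ of those~$x$ that are
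not inner has weight~$w(X_0) \leq C\Phi$.  An inner point~$x$ is a vertex of
eight nearly regular tetrahedra and six nearly regular octahedra~$O$, and these
cells cover~$V_x$.  With~$|O|$ the number of vertices of~$O$, let
\[
  \psi_x = \sum_{O \ni x} \frac{\vol O}{|O|} - \sqrt{32}.
\]
Near the regular shape,~$\vol O$ is a smooth function of the edge lengths.  Its
partial derivatives at the regular shape are equal by symmetry and positive by
homogeneity.  As all edges have length at least~$2$, we
get~$\psi_x \geq c\kappa_x$.  Now
\[
  \varphi_x - \psi_x = \sum_{T \ni x} A(T, x) + \sum_{O \ni x} \biggl(\vol(V_x
  \cap O) - \frac{\vol O}{|O|}\biggr).
\]
Each term on the right is~$O(\kappa(B(x, C)))$, and the terms that belong to a
cell~$T$ or~$O$ with only inner vertices sum to zero over these vertices.  The
other cells have a vertex in~$X_0$.  Summing with weights~$w(x)$ over the inner
points gives
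\[
  c\Sigma - Cw(X_0) \leq \sum_{x \notin X_0} w(x)\psi_x \leq \Phi + C\Sigma/L +
  Cw(X_0).
\]
So~$\Sigma \leq C\Phi$ for large~$L$, and the theorem follows
from~\eqref{eq:score}.
\end{proof}

Fix such an~$L$.  For each~$h \in \R^3$ we then have
\begin{equation}%
  \label{eq:hole}
  \sup\{\, w(X) : X \cap B(h, 1.8) = \emptyset\,\} < 1.
\end{equation}
Indeed, either~$h$ can be added to~$X$, and then~$D(X) \geq w(h)$, or
Lemma~\ref{lem:local} shows that~$\kappa(B(h, C)) \geq c$.

Once an isometry~$g$ is given, the inequality can be truncated.  Let
\[
  D_g^R = \int_{B(R)} q_g(y) \ell_{g,y}\, dy.
\]

\begin{lemma}%
  \label{lem:truncation}
  For every~$R \geq 20$, every isometry~$g$, and every packing we have
  \[
    D_g^R + CR^{4-M} \pi_g(0, 4C_0 R) \geq cK_0.
  \]
\end{lemma}

\begin{proof}
Write~$\pi = \pi_g(0, 4C_0 R)$.  Since~$|D - D_g^R| \leq CR^{3-M}$,
Theorem~\ref{thm:linear} settles the case~$\pi \geq 1$.  If~$\pi < 1$, then~$X$
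is $\tau\pi$-close on~$B(4R)$ to some~$Y \in g\Bcal$.  Let~$X'$ be obtained
from~$Y$ by moving each point of~$Y \cap B(3R)$ to its partner in~$X$.  All
distances in~$X'$ are at least~$2 - \pi$, and distances less than~$2$ occur only
near the boundary of~$B(3R)$.

Let~$\tilde X$ be the image of~$X'$ under~$y \mapsto y + 2\pi\nabla\zeta(y)$,
where~$\zeta(y) = (|y| - R)_+^2/2$.  The function~$\zeta$ is convex, and
outside~$B(2R)$ the eigenvalues of its Hessian are at least~$1/2$.  So this map
decreases no distance, and it multiplies the short ones by at least~$1 + \pi$.
Hence~$\tilde X$ is a packing.  It agrees with~$X$ on~$B(R)$,
whence~$D(\tilde X) \geq cK_0(X)$.

Put~$W = u_g * (1_{B(R)} q_g)$.  Then~$D(\tilde X) = w(Y) - w(\tilde X)$
and~$D_g^R(X) = W(Y) - W(X)$.  As~$W = w$ on~$B(R - 6)$, a
point~$y \in Y \cap B(R - 7)$ and its partners contribute equally to these two
differences.  Any other point of~$Y$ contributes~$O(\pi|y|^{1-M})$ to each of
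them, so~$|D(\tilde X) - D_g^R(X)| \leq CR^{4-M}\pi$.
\end{proof}

Call a packing~$S$ \defi{full} if every point of the window at the origin is
within distance~$1.9$ of~$S$.  A packing that contains~$S$ then has no further
points in this window.

\begin{lemma}%
  \label{lem:almost}
  Let~$\E$ be a state.
  \begin{enumerate}
  \item[(i)] We have~$\E D \geq -C\sigma(\E)$.

  \item[(ii)] Let~$R \geq 20$ and let~$F \succeq 0$ have its coefficients
    supported on full sets.  If the level of~$\E$ is large enough in terms
    of~$R$ and~$\deg F$, then
    \[
      \E_F D \geq c\,\E_F K_0 - C\sigma(\E_F)/R,
    \]
    where~$c$ and~$C$ depend neither on~$R$ nor on~$F$.
  \end{enumerate}
\end{lemma}

\begin{proof}
For~$z \in \Z^3$ let~$w^{(z)}$ be the restriction of~$w$ to the unit cube
centered at~$z$.  By~\eqref{eq:decomposition},
\[
  \E D = \E D^2 + \E[w(X) D] \geq \sum_{z \in \Z^3} \int \E[w^{(z)}(X)
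  q_{g_z}(y) \ell_{g_z, y}]\, dy.
\]
By~\eqref{eq:far}, the integrand is
$O(\jap{z}^{-M}\jap{y}^{-M}\jap{z - y}^N \sigma(\E))$, which gives~(i).

On the packings that contain a given full set, the isometry~$g = g_0$ and the
number~$K_0$ are constant and~$\chi_0 = 1$.  On these packings
Lemma~\ref{lem:truncation} is therefore an affine inequality supported
in~$B(CR)$, and Lemma~\ref{lem:finite} yields
\[
  \E_F D_g^R \geq c\,\E_F K_0 - CR^{4-M} \E_F \pi_g(0, 4C_0 R).
\]
By Lemma~\ref{lem:order}(ii), the last term is at
most~$CR^{7+N-M}\sigma(\E_F) = C\sigma(\E_F)/R$.  Finally,
\eqref{eq:decomposition} and~\eqref{eq:far}
give~$|\E_F[D - D_g^R]| \leq CR^{3+N-M}\sigma(\E_F)$.
\end{proof}


\section{Finite convergence of the \texorpdfstring{$k$}{k}-point bound}

In this section~$\E$ is a translation-invariant state of level~$k$.  We identify
a function~$f$ on~$\R^3$ with the affine polynomial~$f(X)$, so that~$f^j$ stands
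for~$f(X)^j$, and we write~$w_z$ for the translate of~$w$ by~$z$.  Let
\[
  a_j = \E[w^j D^2] \geq 0 \qquad\text{and}\qquad A_j = a_0 + \cdots + a_j
\]
for~$j \leq k - 2$.  Since~$D = 1 - w$, we have
\begin{equation}%
  \label{eq:telescope}
  \E D = A_{J-1} + \E[w^J D].
\end{equation}
Lemma~\ref{lem:almost} bounds the last term from below up to errors, and we have
to show that these errors are smaller than what is gained.  The difficulty is
that they involve moments of degree greater than~$J$.  The next two lemmas bound
all such moments in terms of a fixed number of them.

Let~$\Wcal$ be the set of affine polynomials that are averages, with respect to
a probability measure, of the constant~$1$ and the translates~$w_z$.  We
have~$n_z \preceq Cw_z$.  For~$v \in \Wcal$, keeping one term of a binomial
expansion gives
\begin{equation}%
  \label{eq:absorb}
  v^j n_z \preceq C\hat v^{j+1}, \qquad\text{where }
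  \hat v = (jv + w_z)/(j + 1) \in \Wcal.
\end{equation}

\begin{lemma}%
  \label{lem:moments}
  For all~$v$, $v' \in \Wcal$ and~$z \in \R^3$ we have:
  \begin{enumerate}
  \item[(i)] $\E[v^j (1 - v')^2] \leq 30(j + 2)A_j$ for~$j \leq k - 2$;

  \item[(ii)] $|\E[v^j K_z]^{1/2} - (\E K_0)^{1/2}|^2 \leq Cj^3 A_j$
    for~$j \leq k - C$.
  \end{enumerate}
\end{lemma}

\begin{proof}
Let~$n = j + 2$ and, for~$v \in \Wcal$, let
\[
  \Psi(v) = \E[v^n - 1 - n(v - 1)] = \sum_{i=0}^{j} (n - 1 - i)\, \E[v^i (1 -
  v)^2] \geq 0.
\]
The second derivative of~$\Psi$ at~$v$ in the direction of an affine
function~$\ell$ is~$n(n - 1)\E[v^j \ell^2] \geq 0$, so~$\Psi$ is convex.  By
Jensen's inequality and translation
invariance,~$\Psi(v) \leq \Psi(w) \leq nA_j$ on~$\Wcal$.

For~$|t| \leq 1/n$ let~$v_t = (1 - 2/n)v + (1/n + t) + (1/n - t)v' \in \Wcal$.
Then $v_t^j \succeq e^{-2}v^j$, and so
\[
  \begin{split}
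    2nA_j
    &\geq \Psi(v_{1/n}) + \Psi(v_{-1/n}) - 2\Psi(v_0)\\
    &= n(n - 1)\int_{-1/n}^{1/n} (1/n - |t|)\, \E[v_t^j (1 - v')^2]\, dt
      \geq \frac{\E[v^j (1 - v')^2]}{2e^2},
  \end{split}
\]
which gives~(i).

Write~$t_i = \E[v^i K_z]$, so that~$t_0 = \E K_0$.  By~\eqref{eq:state} and the
Cauchy--Schwarz inequality,
\[
  (t_i - t_{i+1})^2 = \E[v^i K_z (1 - v)]^2 \leq \E\biggl[v^i \sum_{x \in X \cap
    B(z, 1)} \kappa_x^2\biggr]\, \E[v^i n_z (1 - v)^2].
\]
Since~$\kappa_x^2 = 12\kappa_x - \sum_y \omega(x, y)\kappa_x$, the first factor
is at most~$12t_i$ by Lemma~\ref{lem:finite}.  The second is at
most~$C(i + 1)A_{i+1}$ by~\eqref{eq:absorb} and~(i).  Hence
$|\sqrt{t_{i+1}} - \sqrt{t_i}|^2 \leq C(i + 1)A_{i+1}$, and the triangle
inequality gives~(ii).
\end{proof}

A high power of an affine function of bounded support has bounded degree.  We
use this as follows.  For every~$\eta > 0$ there are~$\alpha$, $C_\eta$,
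and~$v \in \Wcal$ such that, if~$0 \leq f \leq w$ on~$\R^3$ and~$f(X) \leq \mu$
for all packings, then for all~$j$
\begin{equation}%
  \label{eq:reduction}
  f^j \preceq C_\eta \sum_{i=0}^j \binom{j}{i} \mu^i \eta^{j-i}\,
  v^{j - i + \min(i, \alpha)}.
\end{equation}
To see this, split~$f$ into its restrictions~$f_0$ and~$f_1$ to a large
ball~$B(\rho)$ and its complement.
As~$w(x) \leq C\int_{B(x, 1)} w(z) w_z(x)\, dz$ and~$w$ is integrable, we can
choose~$\rho$ so that~$f_1 \preceq \eta v'/3$ for some~$v' \in \Wcal$.
Let~$v = (1 + w + v')/3$ and let~$\alpha$ bound the size of a packing
in~$B(\rho)$.  The coefficient of~$f_0^i$ at~$S$ is at
most~$f_0(S)^i \leq \mu^i$, and it vanishes unless~$S$ is represented by at
most~$\min(i, \alpha)$ points of~$B(\rho)$.  Thus
\[
  f_0^i \preceq \mu^i (1 + |X \cap B(\rho)|)^{\min(i, \alpha)} \preceq C_\eta
  \mu^i v^{\min(i, \alpha)}.
\]
Together with~$f_1 \preceq \eta v$, this gives~\eqref{eq:reduction}.

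\begin{lemma}%
  \label{lem:growth}
  For every~$\theta > 1$ there are~$j_0$ and~$C$ such
  that~$A_j \leq C\theta^j A_{j_0}$ for all~$j \leq k - 2$, provided
  that~$k \geq j_0 + 2$.
\end{lemma}

\begin{proof}
Let~$a$ be the maximum of~$\theta^{-j}a_j$ over~$j \leq k - 2$, so
that~$A_j \leq C\theta^j a$.  Choose~$\eta$ with~$1 + \eta\theta < \theta$.  By
Theorem~\ref{thm:linear} we can apply~\eqref{eq:reduction} with~$f = w$
and~$\mu = 1$.  All exponents there are at most~$j$, so
Lemma~\ref{lem:moments}(i) gives
\[
  a_j \leq C(j + 2)\sum_{i=0}^j \binom{j}{i} \eta^{j-i} \theta^{j - i + \alpha}
  a \leq C(j + 2)(1 + \eta\theta)^j a.
\]
Hence there is~$j_0$, depending only on~$\theta$, such
that~$\theta^{-j}a_j \leq a/2$ for~$j > j_0$.  It follows that~$a \leq A_{j_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a feasible solution of~$\Delta_k(\R^3/r\Z^3)$ and average it over
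translations.  We obtain an invariant state~$\E$ with~$\E 1 = 1$ and the same
objective value~$\nu(\Ical_{=1})$.  Since~$w$ has integral~$\sqrt{32}$,
\[
  \E D = 1 - \sqrt{32}\, \nu(\Ical_{=1})/r^3,
\]
so we have to show that~$\E D \geq 0$.

Fix a finite $0.1$-net of the window at the origin.  A packing that is not full
misses~$B(h, 1.8)$ for some point~$h$ of the net.  Let~$f_h$ be the restriction
of~$w$ to the complement of this ball.  By~\eqref{eq:hole} there is~$\mu < 1$
such that~$f_h(X) \leq \mu$ for all~$h$ and~$X$.  Choose~$\eta > 0$
and~$\theta > 1$ such that~$\mu' = \mu + \eta$ satisfies~$\theta^2\mu' < 1$.
Let~$j_0$ be given by Lemma~\ref{lem:growth} and set
\[
  s = \E K_0 + A_{j_0} \geq 0.
\]
By~\eqref{eq:absorb} and Lemmas~\ref{lem:moments}(ii) and~\ref{lem:growth},
every~$v \in \Wcal$ satisfies
\begin{equation}%
  \label{eq:sigma}
  \sigma(\E_{v^j}) \leq C(j + 1)^3 \theta^j s.
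\end{equation}

Let~$J > j_0$ and~$R \geq 20$; the constants below depend on neither.
Write~$w^J = F + H$, where~$F$ consists of the terms indexed by full sets.
Then~$0 \preceq F \preceq w^J$ and~$0 \preceq H \preceq \sum_h f_h^J$,
so~\eqref{eq:reduction} and~\eqref{eq:sigma} give
\[
  \sigma(\E_F) \leq CJ^3\theta^J s \qquad\text{and}\qquad
  \sigma(\E_H) \leq CJ^3(\theta\mu')^J s.
\]
In~\eqref{eq:telescope}, apply Lemma~\ref{lem:almost}(ii) to~$\E_F D$ and
Lemma~\ref{lem:almost}(i) to~$\E_H D$.
As~$\E_F K_0 \geq \E[w^J K_0] - \sigma(\E_H)$, we get
\[
  \E D \geq A_{j_0} + c\,\E[w^J K_0] - C\sigma(\E_H) - C\sigma(\E_F)/R.
\]
On the other hand, Lemmas~\ref{lem:moments}(ii) and~\ref{lem:growth} show that
\[
  s \leq 2\E[w^J K_0] + CJ^3\theta^J A_{j_0}.
\]
Combining the last three displays,
\[
  \E D \geq \frac{s}{J^3\theta^J}\Bigl(c - CJ^6(\theta^2\mu')^J -
  CJ^6\theta^{2J}/R\Bigr).
\]
Choose first~$J$ and then~$R$ so large that the expression in parentheses is
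positive.  Finally, choose~$k$ large enough for all the lemmas used with these
values of~$J$ and~$R$.  None of these choices depends on~$r$, and
so~$\E D \geq 0$ on every torus.
\end{proof}


\appendix

\section{The bound without the empty set}%
\label{sec:variant}

In~\cite{LaatMOV, CohnLS} the kernels~$K$ are defined
on~$V^2 \times \Ical_{k-2}$, and Cohn, de Laat, and Salmon work with the dual
problem.  Their bound~$\Delta_k^*(V)$ is the infimum of all~$\lambda$ for which
there is such a~$K$, positive semidefinite for each~$Q$, with
\[
  B_k K \leq (\lambda - 1) 1_{\Ical_{=1}} - 2 \cdot 1_{\Ical_{=2}}
  \qquad\text{on~$\Ical_k \setminus \{\emptyset\}$.}
\]
Their Euclidean bound is the limit
of~$(4\pi/3)\Delta_k^*([0, r]^3)/r^3$~\cite[Theorem~2.3]{CohnLS}.  By the next
lemma, it equals~$\pi/\sqrt{18}$ for the same~$k$ as in Theorem~\ref{thm:main}.

\begin{lemma}
  For all~$k \geq 2$ and~$r \geq 10$ we
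  have~$\Delta_k^*([0, r - 2]^3) \leq \Delta_k(\R^3/r\Z^3)$.
\end{lemma}

\begin{proof}
Let~$\lambda < \Delta_k^*([0, r - 2]^3)$.  The continuous functions that
dominate some~$B_k K$ form a convex cone with nonempty interior.  By the
Hahn--Banach theorem there is a nonzero measure~$\nu \geq 0$
on~$\Ical_k \setminus \{\emptyset\}$ that is nonnegative on this cone and
satisfies~$(\lambda - 1)\nu(\Ical_{=1}) \leq 2\nu(\Ical_{=2})$.  It defines a
functional~$\E$ on polynomials without constant term.  If~$n$ denotes the number
of vertices in the independent set~$X$, then~$\E n^2 \geq \lambda\E n$.

We claim that~$\E n > 0$.  Partition the cube into~$t$ Borel sets of diameter
less than~$2$.  For~$Q \subseteq X$, let~$\xi_i \in \{0, 1\}$ count the points
of~$X \setminus Q$ in the $i$th set.  Then
\[
  t|X \setminus Q| - |X \setminus Q|^2 = \sum_{i < l} (\xi_i - \xi_l)^2.
\]
Summing over the sets~$Q$ of size~$j - 2$ and applying~$\E$ gives
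$j\nu(\Ical_{=j}) \leq (t - 1)\nu(\Ical_{=j-1})$ for~$2 \leq j \leq k$.
As~$\nu \neq 0$, the claim follows.

Transfer~$\nu$ to the torus and average it over translations.  Scale it so
that~$\E n^2 = (\E n)^2$, whence~$\E n \geq \lambda$, and
set~$\nu(\{\emptyset\}) = 1$.  The constraints with~$Q \neq \emptyset$ hold,
because on the sets containing~$Q$ the constant~$1$ equals the indicator of a
point of~$Q$.  For~$Q = \emptyset$, let~$f$ be a function on the torus.  By
invariance both~$\E[n f(X)]$ and~$\E f(X)$ are proportional to~$\int f$,
so~$\E[n f(X)] = \E n \cdot \E f(X)$.  Therefore
\[
  \E[(a + f(X))^2] = \E[(an/\E n + f(X))^2] \geq 0
\]
for every~$a \in \R$.  So~$\nu$ is feasible for~$\Delta_k(\R^3/r\Z^3)$, with
objective value at least~$\lambda$.
\end{proof}


\end{document}
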